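# Optimal lower boundedness conditions in Ekeland variational principles with set-valued perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiu proved a set-valued Ekeland variational principle (EVP) with perturbation $d(\cdot,\cdot)H$, where $H$ is a $K$-convex subset of the ordering cone $K$, under a lower boundedness assumption described as the weakest kind. We determine how far this assumption can be weakened among conditions on the range of the objective function. In every real vector space, if $0\notin H+K$, there is a dichotomy. If $K-K$ has an order unit and every nonzero positive linear functional on $K-K$ has positive infimum on $H$, then lower boundedness along a single vector of $H$ is the weakest condition. In all other cases, the ranges that guarantee the EVP encode the well-ordered sets of rationals, and no Borel or analytic condition describes them.

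Iterating Qiu's assumption gives a transfinite scale of sufficient conditions. We compute its exact length in the first case and show that it is uncountable in the second. The length is $1$, so that Qiu's assumption is optimal, exactly when $H$ is bounded below by an order unit. For the Lorentz cone in $\mathbf R^3$, every countable successor ordinal occurs as the length. For semialgebraic data of the first kind in $\mathbf R^N$, $N\ge2$, with $K$ closed and solid, the sharp upper bound is $N-1$.

## 1 Introduction

Ekeland's principle [6] has many extensions to maps with values in a vector space $Y$ ordered by a convex cone $K$. In early versions the perturbation is the distance multiplied by one vector of $K$. Bednarczuk and Zagrodny [3] replaced this vector by a convex set $H\subset K$. Set-valued objective functions were treated by Ha [8] and Qiu [14] for one vector, and by Liu and Ng [13], Tammer and Zălinescu [19], Khanh and Quy [12] and Qiu [15] for a set $H$.

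These results need some form of lower boundedness of the range $M$ of the objective function. In [16], Qiu compared four forms: $K$-lower boundedness, quasi $K$-lower boundedness, lower boundedness of a suitable linear scalarization, and $H$-lower boundedness. The last is the weakest of the four. It means that
$$M\cap(y_0-\epsilon H-K)=\emptyset \tag{1.1}$$
for some $y_0\in Y$ and $\epsilon>0$. The main EVP of [16] assumes (1.1) with $y_0$ a value of the objective function at the initial point, and it is presented as having the weakest kind of lower boundedness assumption.

Later, Hamel and Zălinescu [9] derived many such principles from an abstract theorem in which all decreasing sequences are Cauchy and have lower bounds. Further versions based on scalarization are given in [1, 2]. As far as we know, the limit of this process of weakening lower boundedness has not been determined.

Call $M$ an *Ekeland range* if the EVP holds for every map with values in $M$ that satisfies Qiu's completeness and closedness assumptions. In the classical scalar case, these are just the sets bounded below. In general, a standard argument shows that $M$ is an Ekeland range iff it contains no sequence with $y_n\in y_{n+1}+H+K$ for all $n$. This criterion quantifies over all infinite sequences. We ask whether it can be expressed as a boundedness condition, and how far it is from (1.1).

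Assume $0\notin H+K$. We say that $H$ is *exhaustive* if the partial sums of every sequence in $H$ eventually dominate any given element of $K$. Our answers are as follows.

1. If $H$ is exhaustive, then $H$ may be replaced in Qiu's boundedness assumption by any one of its elements, and the resulting range condition is the weakest possible (Theorem 4.3).
2. If $H$ is not exhaustive, no analytic range condition is the weakest (Theorem 4.6). This case includes the pair $(K,H)$ in $\mathbf R^2$ of [16, Example 3.6], and every $H$ in the positive cone of $\ell^p$ or $L^p[0,1]$, $1\le p<\infty$.
3. Qiu's assumption is the first member of a transfinite scale of sufficient conditions. The scale weakens strictly up to an ordinal $\iota(K,H)$, where it becomes optimal. For exhaustive $H$, this ordinal equals a rank of the function $\ell\mapsto\inf\ell(H)$ on a base of the dual cone (Theorem 5.2). For other $H$ it is uncountable.
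4. For the Lorentz cone in $\mathbf R^3$, every countable successor ordinal equals $\iota(K,H)$ for some closed convex $H$. If $K\subset\mathbf R^N$, $N\ge 2$, is closed and solid, $K$ and $H$ are semialgebraic, and $H$ is exhaustive, then $\iota(K,H)\le N-1$, and this is sharp (Theorems 6.2 and 6.4).

Some of our tools are classical. The sufficiency of the sequence criterion is an argument of Dancs–Hegedüs–Medvegyev type [4], and it also follows from [9, Theorem 3.7]. The comparison of two orderings of a countable set in Section 4 goes back to Sierpiński [18]. The dual rank in Section 5 is modelled on the ranks of Baire class one functions; see [11].

Section 2 fixes the notation, and Section 3 introduces the scale. Section 4 proves the dichotomy. Section 5 computes $\iota(K,H)$, and Section 6 constructs the examples.

## 2 Preliminaries

Throughout, $Y$ is a real vector space, $K\subset Y$ is a convex cone, and $y\le_K y'$ means $y'-y\in K$. The set $H\subset K$ is nonempty, and we assume that
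$$C:=H+K\ \text{ is convex and }\ 0\notin C .$$
For $s,t>0$ we then have
$$tH+K=tC=tC+K,\qquad sC+tC=(s+t)C\subset sC\subset K,\qquad tC\cap(-K)=\emptyset. \tag{2.1}$$

Let $(X,d)$ be a metric space, $f:X\to2^Y\setminus\{\emptyset\}$ and $x_0\in X$. Put
$$S(x)=\{x'\in X: f(x)\subset f(x')+d(x,x')H+K\}.$$
By (2.1), $x\in S(x)$, and $x'\in S(x)$ implies $S(x')\subset S(x)$. A sequence $(x_n)$ is *decreasing* if $x_{n+1}\in S(x_n)$ for all $n$. We write $f(A)=\bigcup_{x\in A}f(x)$.

**Theorem 2.A** (See [16, Theorem 5.3]). *Suppose that $0$ is not in the vector closure of $H+K$, and that:*

(i) *every decreasing Cauchy sequence in $S(x_0)$ converges in $X$;*

(ii) *$f(x_0)\not\subset f(S(x_0))+\epsilon H+K$ for some $\epsilon>0$;*

(iii) *for each $x\in S(x_0)$, the set $S(x)$ contains the limits of its convergent decreasing sequences.*

*Then there is $\bar x\in S(x_0)$ with $S(\bar x)=\{\bar x\}$.*

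We call such a point $\bar x$ an *Ekeland point*. The assumption on the vector closure implies $0\notin C$, which is all that we shall use.

Put $Z=K-K$. An element $e\in K$ is an *order unit* if for each $k\in K$ there is $t>0$ with $k\le_K te$. Given an order unit $e$, let $B$ be the set of linear functionals $\ell$ on $Z$ with $\ell\ge0$ on $K$ and $\ell(e)=1$. We give $B$ the topology of pointwise convergence. The next lemma is standard.

**Lemma 2.1.** *The set $B$ is nonempty and compact, and for $z\in Z$,*
$$\mu(z):=\sup\{t\in\mathbf R: te\le_K z\}=\min_{\ell\in B}\ell(z).$$

*Proof.* We have $-e\notin K$, since otherwise $K=Z$, contrary to (2.1). Hence $\mu$ is finite and superlinear, and $\mu(\pm e)=\pm1$. A linear functional belongs to $B$ iff it majorizes $\mu$. The Hahn–Banach theorem gives the formula, and Tychonoff's theorem gives compactness. ∎

For a countable set $J$, we identify the subsets of $J$ with the points of the compact space $\{0,1\}^J$. Let $\mathrm{WO}$ be the set of subsets of $\mathbf Q$ that are well-ordered by the usual order. Every countable ordinal is the order type of such a set.

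**Theorem 2.B** (Lusin–Sierpiński; see [10, Sections 27 and 31]). *The set $\mathrm{WO}$ is complete coanalytic, and so is not analytic. The order types of the members of any analytic subset of $\mathrm{WO}$ are bounded by a countable ordinal.*

## 3 Lower boundedness of higher order

We first make precise what it means for a range condition to be sufficient.

**Definition 3.1.** Let $y_0\in M\subset Y$. The pair $(M,y_0)$ is *admissible* if an Ekeland point exists whenever $(X,d)$, $f$ and $x_0$ satisfy (i), (iii), $y_0\in f(x_0)$ and $f(S(x_0))\subset M$. The set $M$ is an *Ekeland range* if $(M,y_0)$ is admissible for every $y_0\in M$.

A sufficient condition is the *weakest* one if it holds for all admissible pairs or, for a condition on $M$ alone, for all Ekeland ranges.

**Definition 3.2.** For $M\subset Y$, put
$$DM=\{y\in M: y\in M+tC\ \text{ for all } t>0\}.$$
Define $D^0M=M$, $D^{\alpha+1}M=D(D^\alpha M)$, and $D^\alpha M=\bigcap_{\gamma<\alpha}D^\gamma M$ for limit ordinals $\alpha$. These sets decrease, so they are eventually equal to a set $D^\infty M$. We say that $M$ is *lower bounded of order $\alpha$ at* $y_0\in M$ if $y_0\notin D^\alpha M$.

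Thus (ii) says that $f(S(x_0))$ is lower bounded of order $1$ at some point of $f(x_0)$.

Each $D^\alpha$ preserves inclusions and commutes with translations. Moreover,
$$D^\alpha(M\cap(-K))=(D^\alpha M)\cap(-K). \tag{3.1}$$
This follows by induction, because $y\in-K$ and $y\in y'+tC$ imply $y'\in-K$.

A *chain* is an infinite sequence $(y_n)_{n\ge0}$ with $y_n-y_{n+1}\in C$ for all $n$. By (2.1), $y_n-y_{n+j}\in jC$ for $j\ge1$. So the terms of a chain are distinct, and its subsequences are chains.

**Theorem 3.3.** *For $y_0\in M\subset Y$, the following are equivalent:*

(a) *$(M,y_0)$ is admissible;*

(b) *no chain in $M$ starts at $y_0$;*

(c) *$y_0\notin D^\infty M$.*

*If they fail, a single-valued counterexample to* (a) *exists on every complete noncompact metric space.*

*Proof.* (b)⇔(c). The set $A$ of terms of a chain in $M$ satisfies $DA=A$, so $A\subset D^\infty M$. Conversely, $D(D^\infty M)=D^\infty M$ gives $D^\infty M\subset D^\infty M+C$. Hence every point of $D^\infty M$ starts a chain in $M$.

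(b)⇒(a). Take data as in Definition 3.1. Given $x_n\in S(x_0)$ and $y_n\in f(x_n)$, put
$$r_n=\min\Big\{1,\ \sup_{x\in S(x_n)}d(x_n,x)\Big\}.$$
If $r_n=0$, then $x_n$ is an Ekeland point. Otherwise choose $x_{n+1}\in S(x_n)$ with $d_n:=d(x_n,x_{n+1})\ge r_n/2$. Then choose $y_{n+1}\in f(x_{n+1})$ with $y_n-y_{n+1}\in d_nC$.

Suppose that the process does not stop. If $\sum d_n=\infty$, we divide the series into consecutive finite blocks of sum at least $1$. By (2.1), this gives a chain in $M$ starting at $y_0$, which is excluded. So $\sum d_n<\infty$, and $r_n\to0$. By (i) and (iii), $x_n$ converges to a point $\bar x$ lying in every $S(x_n)$. If $x\in S(\bar x)$, then $d(x_n,x)\le r_n$ for large $n$, so $x=\bar x$.

(a)⇒(b). Let $(y_n)$ be a chain in $M$ starting at $y_0$, and let $X$ be complete and noncompact. Choose distinct points $x_0,x_1,\dots$ with no cluster point. Passing to a subsequence of $(y_n)$ that retains $y_0$, we may assume that $y_n-y_{n+1}\in d(x_n,x_{n+1})C$.

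Put $f(x_n)=\{y_n\}$, and $f(x)=\{y_0\}$ at all other points. Since $tC\cap(-K)=\emptyset$ for $t>0$, we have $S(x_n)=\{x_j:j\ge n\}$. These sets are closed and infinite. So (i) and (iii) hold, but there is no Ekeland point. ∎

**Corollary 3.4.** *The conclusion of Theorem 2.A holds under* (i), (iii) *and the condition that $f(x_0)\not\subset D^\alpha f(S(x_0))$ for some ordinal $\alpha$.*

**Definition 3.5.** The *index* $\iota(K,H)$ is the least ordinal $\alpha$ such that $D^\alpha M=D^\infty M$ for all $M\subset Y$.

The index is at least $1$, since $D\{y\}=\emptyset$. By Theorem 3.3, lower boundedness of order $\iota(K,H)$ is the weakest condition. If $\alpha<\iota(K,H)$, then $D^{\alpha+1}M\ne D^\alpha M$ for some $M$, so order $\alpha+1$ is strictly weaker than order $\alpha$. In particular, (ii) is the weakest condition iff $\iota(K,H)=1$.

**Remark 3.6.** Condition (ii) is always optimal in two restricted senses.

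First, it is optimal for convex $M$. Indeed, let $y\in DM$, and choose $c_j\in C$ with $y-2^jc_j\in M$. Then the points
$$y-c_1-\dots-c_n=2^{-n}y+\sum_{j=1}^n2^{-j}(y-2^jc_j),\qquad n\ge0,$$
form a chain in $M$.

Second, it is needed for an estimate of $d(x_0,\bar x)$ depending only on $(M,y_0)$. Suppose $y_0\in DM$ and $t>0$. Take two points $x_0,x_1$ at distance $t$, with values $y_0$ and $y_1\in M\cap(y_0-tC)$. The only Ekeland point is then $x_1$. Thus the higher orders give existence, but no such estimate.

## 4 A dichotomy for Ekeland ranges

**Definition 4.1.** The set $H$ is *exhaustive* if for every sequence $(h_n)$ in $H$ and every $k\in K$ there is $n$ with $k\le_K h_1+\dots+h_n$.

**Proposition 4.2.** *The set $H$ is exhaustive iff $K$ has an order unit and $\inf\ell(H)>0$ for every nonzero linear functional $\ell$ on $Z$ that is nonnegative on $K$. In this case every $h\in H$ is an order unit.*

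*Proof.* Let $H$ be exhaustive. Constant sequences show that every $h\in H$ is an order unit. Suppose $\ell\ne0$ is nonnegative on $K$ and $\inf\ell(H)=0$. Choose $h_n\in H$ with $\ell(h_n)<2^{-n}$, and $k\in K$ with $\ell(k)=1$. No partial sum dominates $k$, a contradiction.

Conversely, assume the two conditions, and take $(h_n)$ and $k$. The open sets
$$\{\ell\in B:\ell(h_1+\dots+h_n-k)>0\}$$
increase and cover $B$. One of them therefore equals $B$. For this $n$, Lemma 2.1 gives $k\le_K h_1+\dots+h_n$. ∎

If $K$ is *solid*, that is, has nonempty interior in a topological vector space, the criterion reads $K^+\setminus\{0\}\subset H^{+s}$ in the notation of [16]. It fails for $K=\mathbf R^2_+$ when $H$ is the segment joining $(1,0)$ and $(0,1)$.

By Baire's theorem, a closed cone with empty interior that spans a Banach space has no order unit. Such a cone contains no exhaustive set.

**Theorem 4.3.** *Let $H$ be exhaustive and fix any $h\in H$. For $y_0\in M\subset Y$, the pair $(M,y_0)$ is admissible iff*
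$$y_0\notin M+\epsilon h+K\quad\text{for some }\epsilon>0. \tag{4.1}$$

*Proof.* If a chain $(y_n)$ in $M$ starts at $y_0$, then $h_1+\dots+h_n\le_K y_0-y_n$ for some sequence $(h_n)$ in $H$. For each $\epsilon$, one of these sums dominates $\epsilon h$. So (4.1) fails.

Conversely, suppose that (4.1) fails. Given $y_n\in M\cap(y_0-K)$, choose $t>0$ with $y_0-y_n+h\le_K th$. This is possible because $h$ is an order unit. There is $y_{n+1}\in M$ with
$$y_{n+1}\le_K y_0-th\le_K y_n-h.$$
This constructs a chain starting at $y_0$. Theorem 3.3 completes the proof. ∎

We can now locate the $H$-lower boundedness of [16, Definition 3.7], in which the point $y_0$ in (1.1) is an arbitrary point of $Y$.

**Corollary 4.4.** *Every Ekeland range is $H$-lower bounded. The converse holds for all subsets of $Y$ iff $H$ is exhaustive and $K-K=Y$.*

*Proof.* A set that is not $H$-lower bounded meets $y-C$ for every $y$, so it contains a chain.

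Suppose that $H$ is exhaustive and $K-K=Y$. Let $(y_n)$ be a chain, and let $y\in Y$, $\epsilon>0$ and $h\in H$. Choose $k\in K$ dominating $y_0-y+\epsilon h$. For large $n$ we have $y_n\le_K y_0-k\le_K y-\epsilon h$. Hence an $H$-lower bounded set contains no chain.

If $(h_n)$ and $k$ violate Definition 4.1, the chain $(-h_1-\dots-h_n)_n$ misses $-k-C$. If $y\notin K-K$, the chain $(-nh)_n$ misses $y-C$. In both cases, the terms of a chain form an $H$-lower bounded set. ∎

For non-exhaustive $H$, we shall exclude a whole class of possible characterizations. Its definition needs no topology on $Y$.

**Definition 4.5.** A class $\mathcal P$ of subsets of $Y$ is *Borel* (respectively, *analytic*) if for every countable family $(z_j)_{j\in J}$ in $Y$, the set
$$\big\{A\subset J:\{z_j:j\in A\}\in\mathcal P\big\}$$
is Borel (respectively, analytic) in $\{0,1\}^J$.

A condition is analytic if it asserts the existence of a parameter in a Polish space subject to countably many Borel requirements. This covers the four notions of [16, Section 3] when $Y$ is a separable Banach space and $K$ and $C$ are closed. The parameters are then integers, vectors, or functionals in the weak* compact dual ball.

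In any $Y$, it also covers scalarization by an arbitrary function: the existence of $\xi:M\to[0,\infty)$ with $\xi(y)\ge\xi(y')+1$ whenever $y-y'\in C$. Here the parameter is the family of values of $\xi$.

When $H$ is exhaustive, the class of Ekeland ranges is Borel, since $\epsilon$ in (4.1) may be taken to be an integer.

**Theorem 4.6.** *Suppose that $H$ is not exhaustive. Then there are distinct points $z_q\in Y$, $q\in\mathbf Q$, such that the sets $M_A=\{z_q:q\in A\}$, $A\subset\mathbf Q$, have the following properties.*

(a) *$M_A$ is an Ekeland range iff $A$ is well-ordered. Hence the class of Ekeland ranges is not analytic.*

(b) *For every analytic class $\mathcal P$ consisting of Ekeland ranges, there is a countable ordinal $\beta$ such that $M_A\notin\mathcal P$ for all well-ordered $A$ of order type at least $\beta$.*

(c) *For every countable $\alpha$, some Ekeland range $M_A$ satisfies $D^\alpha M_A\ne\emptyset$. Hence $\iota(K,H)\ge\omega_1$.*

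*If $Y$ is normed and $0\notin\mathrm{cl}(C)$, all the sets $M_A$ are closed and discrete.*

*Proof.* **Step 1.** Construction of the points. There are $h_n\in H$ and $k\in K$ such that no sum $a_n=h_1+\dots+h_n$ dominates $k$. The numbers
$$\lambda_n=\sup\{t\ge0: tk\le_K a_n\}$$
lie in $[0,1]$ and increase to a limit $\lambda$. If $n<n'$, $\theta>0$ and $\theta k\le_K a_{n'}-a_n$, then $\lambda_{n'}\ge\lambda_n+\theta$. Thus
$$\theta k\le_K a_{n'}-a_n\quad\Longrightarrow\quad\theta\le\lambda-\lambda_n. \tag{4.2}$$

Choose $n_1<n_2<\cdots$ with $\lambda-\lambda_{n_i}<2^{-i}$. Enumerate $\mathbf Q$ without repetition as $q_1,q_2,\dots$, and put
$$\theta_j=\sum_{i:\ q_i\ge q_j}2^{-i},\qquad z_{q_j}=-a_{n_j}-\theta_jk .$$
Notice that $q_j>q_i$ implies $\theta_i-\theta_j\ge2^{-i}$.

Let $i<j$. Then
$$z_{q_i}-z_{q_j}=(a_{n_j}-a_{n_i})+(\theta_j-\theta_i)k.$$
If $q_j<q_i$, then $\theta_j>\theta_i$, and this vector belongs to $C$. If $q_j>q_i$, it does not belong to $K$, since otherwise (4.2) would give $2^{-i}\le\lambda-\lambda_{n_i}$. In particular the points are distinct, and
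$$\text{for } i<j,\qquad z_{q_i}-z_{q_j}\in C\iff q_j<q_i. \tag{4.3}$$

Also $-z_{q_j}\in n_jC$. In the normed case with $0\notin \mathrm{cl}(C)$, this gives $\|z_{q_j}\|\to\infty$, which proves the last assertion.

**Step 2.** Proof of (a) and (b). Every sequence of distinct positive integers has an increasing subsequence. So (4.3) shows that $M_A$ contains a chain iff $A$ contains an infinite strictly decreasing sequence. Theorems 3.3 and 2.B give (a). The set $\{A:M_A\in\mathcal P\}$ is then an analytic subset of $\mathrm{WO}$, and Theorem 2.B gives (b).

**Step 3.** Proof of (c). Put $E_{\alpha,q}=\{A:z_q\in D^\alpha M_A\}$. The set $E_{0,q}$ is clopen, limit stages are given by intersections, and
$$E_{\alpha+1,q}=E_{\alpha,q}\cap\bigcap_{n\ge1}\ \bigcup_{r:\ z_q-z_r\in nC}E_{\alpha,r}.$$
So these sets are Borel for countable $\alpha$. Hence $\{A:D^\alpha M_A=\emptyset\}$ is Borel. It is contained in $\mathrm{WO}$ by (a) and Theorem 3.3, and the inclusion is proper by Theorem 2.B. For some well-ordered $A$, therefore, $D^\alpha M_A\neq\emptyset=D^\infty M_A$. ∎

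Some conditions, such as Ha's approximate minimality condition [8], involve the individual values $f(x)$ and not only their union. The obstruction in Theorem 4.6 applies to conditions on the family of values too, because the counterexamples in Theorem 3.3 are single-valued. If unbounded values are allowed, it appears even for one interior direction.

**Example 4.7.** Let $K=\mathbf R^2_+$ and $H=\{(1,1)\}$. With $q_j$ and $\theta_j$ as above, put
$$V_{q_j}=-(j,j)+\{(a,b): b\ge0,\ a+\theta_jb\ge0\}.$$
Comparing vertices and recession cones, we see that $V_{q_i}\subset V_{q_j}+C$ iff $i<j$ and $q_j<q_i$.

Suppose that $A$ is well-ordered and every value of $f$ is one of the sets $V_q$, $q\in A$. The block argument in Theorem 3.3 gives $\sum d(x_n,x_{n+1})<\infty$ for every decreasing sequence. As in that proof, (i) and (iii) then yield an Ekeland point.

If $A$ is not well-ordered, choose a strictly decreasing sequence $(q_{j_n})$ in $A$ with $(j_n)$ increasing. On $X=\mathbf N$ with its usual metric, the map $f(n)=V_{q_{j_n}}$ satisfies (i) and (iii) and has no Ekeland point.

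## 5 Computation of the index

In this section $H$ is exhaustive. Fix an order unit $e$, and let $B$ and $\mu$ be as in Lemma 2.1. Let $\Omega\subset B$ be a closed set such that
$$\mu(z)=\min_{\ell\in\Omega}\ell(z)\quad\text{for all } z\in Z. \tag{5.1}$$
For example, $\Omega=B$ will do. Put
$$\sigma(\ell)=\inf\ell(H)=\inf\ell(C).$$

By Proposition 4.2, $\sigma$ is positive on $\Omega$, but it need not be bounded away from zero. For closed $F\subset\Omega$, define
$$\partial F=\bigcap_{\delta>0}\mathrm{cl}\{\ell\in F:\sigma(\ell)<\delta\}.$$
Define the iterates $\partial^\alpha\Omega$ as usual, taking intersections at limit ordinals.

We compare $\partial$ with $D$ by means of the sets
$$W_T=\{-a: a\in K,\ \mu(a)\le T\},\qquad T>0.$$

**Lemma 5.1.** *Let $a\in K$ and $T>0$, and let $\alpha$ be an ordinal.*

(a) *If $\ell(a)<T$ for some $\ell\in\partial^\alpha\Omega$, then $-a\in D^\alpha W_T$.*

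(b) *If $-a\in D^\alpha W_T$, then $\ell(a)\le T$ for some $\ell\in\partial^\alpha\Omega$.*

*Proof.* We use induction on $\alpha$, for all $a$ simultaneously. The case $\alpha=0$ follows from (5.1). At a limit ordinal, (a) is immediate. Assertion (b) follows there because the nonempty compact sets $\{\ell\in\partial^\gamma\Omega:\ell(a)\le T\}$, $\gamma<\alpha$, are nested. Assume now that both assertions hold for $\alpha$.

(a) Let $\ell\in\partial^{\alpha+1}\Omega$ and $\ell(a)<T$. Then $-a\in D^\alpha W_T$. Fix $t>0$, and choose $\eta>0$ with $\ell(a)+2\eta<T$. By the definition of $\partial$, there is $\ell'\in\partial^\alpha\Omega$ with
$$\ell'(a)<\ell(a)+\eta,\qquad\sigma(\ell')<\eta/t.$$
Choose $h\in H$ with $t\ell'(h)<\eta$. Then $\ell'(a+th)<T$, so $-a-th\in D^\alpha W_T$. Thus $-a\in D^\alpha W_T+tC$ for every $t>0$, and $-a\in D^{\alpha+1}W_T$.

(b) Let $-a\in D^{\alpha+1}W_T$. For each $n\ge1$ there is $c_n\in C$ with $-a-nc_n\in D^\alpha W_T$. Hence there is $\ell_n\in\partial^\alpha\Omega$ with
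$$\ell_n(a)+n\sigma(\ell_n)\le\ell_n(a+nc_n)\le T.$$
Both terms on the left are nonnegative. So $\ell_n(a)\le T$ and $\sigma(\ell_n)\le T/n$. Any cluster point $\ell$ of $(\ell_n)$ lies in $\partial^{\alpha+1}\Omega$ and satisfies $\ell(a)\le T$. ∎

**Theorem 5.2.** *Let $H$ be exhaustive. Then $\partial^\alpha\Omega$ is empty for some $\alpha$, and*
$$\iota(K,H)=\min\{\alpha:\partial^\alpha\Omega=\emptyset\}.$$
*This is a successor ordinal. It is countable if $\Omega$ is metrizable, in particular if $Y$ is finite dimensional.*

*Proof.* Write $\iota=\iota(K,H)$. If $(-a_n)$ is a chain in $-K$, exhaustiveness gives $\mu(a_n)\to\infty$. So $W_T$ contains no chain, and $D^\iota W_T=D^\infty W_T=\emptyset$. Lemma 5.1(a), with $a=0$, gives $\partial^\iota\Omega=\emptyset$. Thus the minimum $\kappa$ in the statement exists, and $\kappa\le\iota$.

Conversely, let $y_0\in D^\kappa M$. We show that $y_0\in D^\infty M$. After a translation, $y_0=0$. By (3.1), $0\in D^\kappa(M\cap(-K))$. On the other hand, Lemma 5.1(b) gives $D^\kappa W_T=\emptyset$. Hence $M\cap(-K)\not\subset W_T$ for every $T>0$.

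It follows that, for every $T$, the set $M$ contains a point $-a$ with $Te\le_K a$. Since $e$ is an order unit, (4.1) fails at $y_0=0$. Theorems 4.3 and 3.3 give $0\in D^\infty M$. Thus $\iota\le\kappa$.

Since $\Omega$ is nonempty and compact, $\kappa$ is a successor. The closed sets $\partial^\alpha\Omega$, $\alpha\le\kappa$, decrease strictly, for otherwise they would never become empty. In a second countable space, such a transfinite sequence is countable. ∎

**Corollary 5.3.** *For any pair $(K,H)$ as in Section 2, condition* (ii) *is the weakest range condition iff $H\subset e+K$ for some order unit $e$.*

*Proof.* If $H\subset e+K$, then $H$ is exhaustive and $\sigma\ge1$ on $B$. So $\partial B=\emptyset$, and $\iota(K,H)=1$.

Conversely, let $\iota(K,H)=1$. By Theorem 4.6(c), $H$ is exhaustive. Fix an order unit $e$. Theorem 5.2 gives $\partial B=\emptyset$. By compactness, $\sigma\ge\delta$ on $B$ for some $\delta>0$. Lemma 2.1 now gives $H\subset(\delta/2)e+K$. ∎

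## 6 Values of the index

We first show that $\sigma$ can be prescribed quite freely.

Let $\Omega$ be a nonempty compact metric space. Let $Y$ be a space of continuous real functions on $\Omega$ that contains the constants and separates points. Give it the supremum norm and the cone $K$ of nonnegative functions. With $e=1$, point evaluation identifies $\Omega$ with a closed subset of $B$ satisfying (5.1). Call $p\in\Omega$ *exposed* if some $u\in K$ vanishes at $p$ and nowhere else.

**Lemma 6.1.** *Let $s:\Omega\to(0,1]$ be upper semicontinuous, and put*
$$H_s=\{y\in Y: y(p)\ge s(p)\ \text{ for all } p\in\Omega\}.$$
*Then $H_s=H_s+K$ is nonempty, closed, convex and exhaustive, and $0\notin H_s$. For this set, $\sigma(p)=s(p)$ at every exposed point $p$.*

*Proof.* Only exhaustiveness and the last assertion need an argument. For $h_n\in H_s$ and $k\in K$, the open sets $\{p:(h_1+\dots+h_n)(p)>k(p)\}$ increase and cover $\Omega$. By compactness, $H_s$ is exhaustive.

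Clearly $\sigma\ge s$. Let $u\in K$ vanish exactly at $p$, and let $\eta>0$. Outside the open neighbourhood $\{s<s(p)+\eta\}$ of $p$, we have $u\ge c$ for some $c>0$. Hence $s(p)+\eta+u/c\in H_s$, and $\sigma(p)\le s(p)+\eta$. ∎

Consider the Lorentz cone
$$L^N=\{(t,v)\in\mathbf R\times\mathbf R^{N-1}:t\ge|v|\},\qquad N\ge2.$$
It fits this setting with $\Omega$ the unit sphere of $\mathbf R^{N-1}$, if we identify $(t,v)$ with the function $p\mapsto t+\langle v,p\rangle$. Every $p\in\Omega$ is exposed, by the function $(1,-p)$.

**Theorem 6.2.** *For every countable ordinal $\beta$, there is an exhaustive closed convex set $H\subset L^3$, with $0\notin\mathrm{cl}(H+L^3)$, such that*
$$\iota(L^3,H)=\beta+1.$$
*In the Banach space of continuous functions on the circle, with its usual cone, the same index is attained by a closed bounded convex set.*

*Proof.* Let $\Omega$ be the circle, and write $\partial_s$ for the operation $\partial$ with $s$ in place of $\sigma$. For open $U$, the set $U\cap\partial_s^\alpha\Omega$ depends only on $s|_U$. It does not change when $s|_U$ is multiplied by a positive constant.

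We prove the following by induction on $\beta$. Given an open arc $U$ and $p\in U$, there is an upper semicontinuous $s:\Omega\to(0,1]$, equal to $1$ at $p$ and outside a compact subset of $U$, such that
$$p\in\partial_s^\beta\Omega,\qquad\partial_s^{\beta+1}\Omega=\emptyset. \tag{6.1}$$

For $\beta=0$, take $s\equiv1$. For $\beta>0$, choose a nondecreasing sequence $\beta_n<\beta$ with $\sup_n(\beta_n+1)=\beta$. Choose disjoint open arcs $U_n$ with closures in $U\setminus\{p\}$, such that every neighbourhood of $p$ contains all but finitely many of them. Pick $p_n\in U_n$, and let $s_n$ correspond to $(\beta_n,U_n,p_n)$. Define
$$s=s_n/n\ \text{ on } U_n,\qquad s=1\ \text{ outside }\textstyle\bigcup_nU_n.$$

For $t\le1$, the set $\{s<t\}$ is the union of the open sets $U_n\cap\{s_n<nt\}$. So $s$ is upper semicontinuous. It equals $1$ at $p$ and outside the compact set $\{p\}\cup\bigcup_n\mathrm{cl}(U_n)\subset U$.

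Consider a point other than $p$ that lies in no $U_n$. It has a neighbourhood that meets only finitely many $U_n$, and on which the corresponding functions $s_n$ equal $1$. Thus it is not in $\partial_s\Omega$. Also, $U_n\cap\partial_s^\beta\Omega=\emptyset$, because $\beta\ge\beta_n+1$. Hence $\partial_s^\beta\Omega\subset\{p\}$, and $\partial_s^{\beta+1}\Omega=\emptyset$.

If $\gamma<\beta$, then $p_n\in\partial_s^\gamma\Omega$ for large $n$. Since $p_n\to p$ and $s(p_n)=1/n$, we obtain $p\in\partial_s^{\gamma+1}\Omega$. This holds for every $\gamma<\beta$, which proves (6.1).

Lemma 6.1 and Theorem 5.2 give $\iota(L^3,H_s)=\beta+1$. In the space of all continuous functions on $\Omega$, take $H=\{y:s\le y\le1\}$. Then $H+K=H_s$, since $\min(y,1)\in H$ for $y\in H_s$. So the index is again $\beta+1$. ∎

Closed bounded convex subsets of Banach spaces are $\sigma$-convex. Thus all these indices also occur for the perturbation sets of [16, Theorem 7.1].

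The next example shows that the high orders are needed even for smooth single-valued maps on the real line.

**Example 6.3.** Let $\beta\ge1$ be countable, and let $H=H_s\subset L^3$ be as in Theorem 6.2. We construct a $C^\infty$ map $f:\mathbf R\to\mathbf R^3$ satisfying (i) and (iii) with $x_0=0$, such that $f(S(0))$ is lower bounded at $f(0)$ of order $\beta+1$, but not of order $\beta$.

Put $W=W_1$. By Lemma 5.1, $0\in D^\beta W$ and $D^{\beta+1}W=\emptyset$.

We need a selection fact. *If $\alpha\ge1$ is countable, $y\in D^\alpha W$, and $J$ is an infinite set of positive integers, then there are points $y_j\in W\cap(y-jC)$, $j\in J$, such that $y\in D^\alpha M$ for $M=\{y\}\cup\{y_j:j\in J\}$.*

For $\alpha=1$, this follows from the definition. For $\alpha>1$, split $J$ into infinite sets $J_1,J_2,\dots$ and use induction.

- If $\alpha$ is a limit, take nonzero $\alpha_n$ increasing to $\alpha$, and apply the induction hypothesis to each $(\alpha_n,y,J_n)$.
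- If $\alpha=\gamma+1$, put $j_n=\min J_n$ and choose $y_{j_n}\in D^\gamma W\cap(y-j_nC)$. Apply the induction hypothesis to $(\gamma,y_{j_n},J_n\setminus\{j_n\})$. The new points satisfy $y_j\in y_{j_n}-jC\subset y-jC$. Moreover, $y_{j_n}\in D^\gamma M$ and $j_n\to\infty$. Hence $y\in D^{\gamma'}M+tC$ for all $\gamma'\le\gamma$ and $t>0$. Induction on $\gamma'$ gives $y\in D^{\gamma+1}M$.

Apply this fact with $\alpha=\beta$, $y=0$ and $J=\{1,2,\dots\}$. Let $\psi:\mathbf R\to[0,1]$ be smooth and supported in $(-1/2,1/2)$, with $\psi(0)=1$. Put
$$f(x)=\sum_{j\ge1}\psi(x-j)\,y_j.$$

A point $x'$ belongs to $S(x)$ iff $f(x)-f(x')\ge|x-x'|\,s$ on $\Omega$. So every $S(x)$ is closed, and (i) and (iii) hold. We have $f(0)=0$ and $j\in S(0)$ for all $j\ge1$. Also, $tW\subset W$ for $0\le t\le1$. Therefore $M\subset f(S(0))\subset W$, and
$$0\in D^\beta f(S(0)),\qquad D^{\beta+1}f(S(0))=\emptyset.$$

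For semialgebraic data, the dimension bounds the index.

**Theorem 6.4.** *Let $N\ge2$, and let $K\subset\mathbf R^N$ be closed and solid. If $K$ and $H$ are semialgebraic and $H$ is exhaustive, then*
$$\iota(K,H)\le N-1.$$
*Equality holds for $K=L^N$ and a suitable exhaustive closed convex semialgebraic set $H$.*

*Proof.* The set $B$ is compact, convex and semialgebraic, of dimension at most $N-1$. Let $\Omega$ be the closure of its set of extreme points. Then $\Omega$ is semialgebraic and satisfies (5.1). It is a point or lies in the relative boundary of $B$, so $\dim\Omega\le N-2$. By the Tarski–Seidenberg theorem, $\sigma$ is semialgebraic, and so is $\partial F$ for every closed semialgebraic $F\subset\Omega$.

We use two standard facts (see [5, Chapters 3 and 4]). Such a set $F$ has a finite partition into semialgebraic sets $E$ on each of which $\sigma$ is continuous. Also, $\dim(\mathrm{cl}(E)\setminus E)<\dim E$ for nonempty semialgebraic $E$.

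At a point of $F$ outside all the sets $\mathrm{cl}(E)\setminus E$, the function $\sigma|_F$ is continuous and positive. Such a point is not in $\partial F$. Hence $\dim\partial F<\dim F$ whenever $F\neq\emptyset$, with the convention $\dim\emptyset=-1$. It follows that $\partial^{N-1}\Omega=\emptyset$, and Theorem 5.2 gives the bound.

For sharpness, let $\Omega$ be the unit sphere of $\mathbf R^{N-1}$. Put $s(p)=|p_j|$, where $j$ is the largest index with $p_j\ne0$. This function is semialgebraic and positive. It is upper semicontinuous, since for $p'$ near $p$ we have $s(p')\le\max_{i\ge j}|p'_i|$, and the right side tends to $s(p)$.

For $0\le j\le N-1$, let $F_j=\{p\in\Omega:p_i=0\text{ for all }i>j\}$. Let $j\ge1$. On $F_j\setminus F_{j-1}$ we have $s(p)=|p_j|$. Every point of $F_{j-1}$ is a limit of such points with $p_j\to0$. Hence $\partial_sF_j=F_{j-1}$.

Since $F_{N-1}=\Omega$, $F_1\ne\emptyset$ and $F_0=\emptyset$, Lemma 6.1 and Theorem 5.2 give $\iota(L^N,H_s)=N-1$. The set $H_s$ is semialgebraic by the Tarski–Seidenberg theorem. ∎

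Finally, we identify the finite dimensional cones for which the index is always either $1$ or uncountable. The result is analogous to the characterization of polytopes by semicontinuity of convex functions in [7].

**Corollary 6.5.** *A closed, pointed, solid convex cone $K\subset\mathbf R^N$ is polyhedral iff $\iota(K,H)=1$ for every exhaustive $H$.*

*Proof.* If $K$ is polyhedral, take $\Omega$ to be the finite set of vertices of $B$. For exhaustive $H$ we then have $\partial\Omega=\emptyset$.

Otherwise $B$ has infinitely many extreme points. By Straszewicz's theorem, the exposed points are dense among the extreme points [17, Theorem 18.6]. So there are exposed points $p_n\to p$ with $p_n\ne p$.

Identify $\mathbf R^N$ with the space of affine functions on $\Omega=B$. Then $K$ is the cone of nonnegative ones. Put $s(p)=1$, and $s(p')=\min\{1,|p'-p|\}$ for $p'\ne p$. This function is positive and upper semicontinuous. By Lemma 6.1, $H_s$ is exhaustive and $\sigma(p_n)=s(p_n)\to0$. Thus $p\in\partial B$, and $\iota(K,H_s)>1$. ∎
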